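# A SHORT PROOF THAT THE SIMPLEX METHOD CAN BE MADE TO TERMINATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig's theorem says that, from any feasible basis of a linear program, finitely many changes of feasible basis lead either to an optimum or to feasible solutions of arbitrarily low cost. This note gives a short proof in which degeneracy is never removed from the problem as a whole. Before each pivot, one small number is added to the values of all the current basic variables. For the right-hand side so obtained, that pivot lowers the cost and no later pivot raises it, so the current basis cannot return. The entering variable may be any variable with negative reduced cost.

# A SHORT PROOF THAT THE SIMPLEX METHOD CAN BE MADE TO TERMINATE

The standard proofs that the simplex method can be made to terminate each contain a separate argument for degeneracy. Dantzig [1] uses induction on the number of equations, a subsystem of degenerate rows, and a lemma for the totally degenerate case. Wolfe [2] perturbs such subsystems recursively. The lexicographic proof [3] orders vectors and checks that pivoting keeps the rows positive in that order. Bland [4] restricts the entering variable and compares two tableaux of a supposed cycle.

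The closest proof to the one below is the perturbation proof of Charnes [5] (see [6] for a concise version). It has two ingredients. The first is that a small change of the right-hand side makes no infeasible basis feasible. The second is that the change can be chosen to make all bases nondegenerate at once, which is shown with polynomials in $\varepsilon$ or by avoiding a union of hyperplanes.

The simplification here is that the second ingredient can be dropped if the first is used at every pivot. Beyond the description of a pivot and the finiteness of the set of bases, the proof uses one fact: *finitely many negative numbers stay negative when changed slightly.* It needs no general position, ordering, subproblem or separate degenerate case. The shifted problems may still be degenerate, and their ties may be broken arbitrarily.

Relaxing the constraints at every iteration is also an old idea. It underlies the EXPAND procedure [7], which can nevertheless cycle [8]. What appears to be new is the use of nested sets of feasible bases, (6) below, to let each right-hand side rule out the return of just one basis. The permitted size of a shift depends on all the bases, so this is an existence proof and is not proposed as a practical pivot rule.

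Let $A$ be a real $m\times n$ matrix, and consider the problem

$$
\text{minimize } z=cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0. \tag{1}
$$

A *basis* is a set $B$ of $m$ column indices for which the submatrix $A_B$ is nonsingular. It is *feasible for* a right-hand side $u$ if $A_B^{-1}u\ge0$. Write $F(u)$ for the set of bases feasible for $u$.

**Theorem:** *Suppose (1) has a feasible basis. From any such basis, finitely many changes of feasible basis lead either to an optimal basic feasible solution or to a half-line of feasible solutions on which $z\to-\infty$.*

*Moreover, the changes can be taken to be ordinary simplex steps, with the entering variable chosen freely at each step among those of negative reduced cost, and with the last basis satisfying the usual stopping test.*

The first assertion is the theorem of [1]. The second covers, in particular, the rule of the most negative reduced cost used there.

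**Proof:** We first recall the simplex step, for an arbitrary right-hand side $u$. Given a basis $B$, put

$$
\bar A=A_B^{-1}A,\qquad \bar c=c-c_B\bar A,\qquad \bar u=A_B^{-1}u,\qquad z(B,u)=c_B\bar u .
$$

With rows indexed by $B$, the equations $Ax=u$, $z=cx$ are equivalent to the canonical form

$$
x_i+\sum_{j\notin B}\bar a_{ij}x_j=\bar u_i\quad(i\in B),\qquad
z=z(B,u)+\sum_{j\notin B}\bar c_jx_j. \tag{2}
$$

The basic solution has $x_j=0$ for all $j\notin B$. Raising one nonbasic variable $x_s$ to $t$ gives

$$
x_i=\bar u_i-\bar a_{is}t\quad(i\in B),\qquad z=z(B,u)+\bar c_s t. \tag{3}
$$

Call $B$ *terminal* if $\bar c\ge0$, or if some $s$ has $\bar c_s<0$ and $\bar a_{is}\le0$ for all $i$. This is the usual stopping test, and it does not involve $u$. If $B$ is terminal and feasible, then in the first case its basic solution is optimal, by (2). In the second case (3), with $t\ge0$, is a feasible half-line on which $z\to-\infty$.

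A *simplex step for $u$* is an exchange $B\to B'=(B\setminus\{r\})\cup\{s\}$ such that

$$
\bar c_s<0,\qquad \bar a_{rs}>0,\qquad B,B'\in F(u). \tag{4}
$$

Only the last condition involves $u$. This definition agrees with the ratio test. Indeed, $\bar a_{rs}>0$ makes $B'$ a basis, whose basic solution is (3) with $t=\bar u_r/\bar a_{rs}$. For $B\in F(u)$, that solution is feasible exactly when $r$ minimizes $\bar u_i/\bar a_{is}$ over the rows with $\bar a_{is}>0$. Hence a nonterminal $B\in F(u)$ admits a step for $u$ in every column $s$ with $\bar c_s<0$. By (3), every step for $u$ satisfies

$$
z(B',u)\le z(B,u),\quad\text{with strict inequality if all }\bar u_i>0. \tag{5}
$$

*Construction.* Let $B_1$ be the given basis and let $b^0=b$. At stage $k=1,2,\dots$ we have a basis $B_k\in F(b^{k-1})$. If it is terminal, stop. Otherwise add $\varepsilon_k>0$ to the value of each of its basic variables; that is, put

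$$
b^k=b^{k-1}+\varepsilon_k A_{B_k}\mathbf 1,
$$

where $\mathbf 1$ is the vector of ones. Then all entries of $A_{B_k}^{-1}b^k$ are positive. Take $\varepsilon_k$ so small that, for each of the finitely many bases $B$, every negative entry of $A_B^{-1}b^{k-1}$ remains negative in $A_B^{-1}b^k$. Thus

$$
F(b^k)\subseteq F(b^{k-1})\subseteq\dots\subseteq F(b^0). \tag{6}
$$

Now make any simplex step $B_k\to B_{k+1}$ for $b^k$.

*Termination.* By (4) and (6), a step for one of these right-hand sides is also a step for every earlier one. So, for each $k\ge1$, all the steps from $B_k$ onward are steps for $b^k$, and (5) gives

$$
z(B_k,b^k)>z(B_{k+1},b^k)\ge z(B_{k+2},b^k)\ge\cdots .
$$

Therefore $B_k$ never recurs. Since there are finitely many bases, the construction stops at a terminal basis. Every step made is also a simplex step for $b^0=b$, so this is the required sequence for (1). Q.E.D.
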